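# How Large Is a Large Neighborhood? Critical Barrier Degrees of Self-Regular Proximities for Linear and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-update interior point methods based on a self-regular proximity $\Psi$ use the neighborhood $\Psi\le\tau$ of the central path, which is called large when $\tau$ is of order $n$. We ask what share of the feasible pairs it contains. The share is measured by volume among the strictly feasible pairs with prescribed objective values, for a fixed kernel function and large $n$. The answer changes abruptly at a critical value of the barrier degree $q$.

For every linear optimization (LO) problem the share is exponentially small if $q\ge3$. If $1<q<3$, then $n+\Psi$ has the same order at most pairs as at the centroid. In a Gaussian model with $m$ and $n-m$ proportional to $n$, a threshold $\tau=\mathcal O(n)$ then captures any prescribed share below one.

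For semidefinite optimization (SDO) the critical degree is $2$. It drops to $5/3$ when the number of constraints, divided by $n(n+1)/2$, stays away from $0$ and $1$. At or above these degrees the share is $\exp(-\Omega(n^2))$ for every problem in the class. Below them it can be close to one for some problems. At and above each critical degree we also find the order of the least $\tau$ that captures a fixed share for some problem in the class.

**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Self-Regularity, Neighborhood of the Central Path, Random Matrix.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

Primal-dual interior point methods are commonly classified by the neighborhood of the central path that they use. This paper is about the size of these neighborhoods. To describe the question, consider the LO problem and its dual,

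$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\Re^{m\times n}$ has rank $m$. Both problems are assumed strictly feasible. For each $\mu>0$ there is then a unique feasible pair with $x_is_i=\mu$ for all $i$, the $\mu$-center.

Peng, Roos and Terlaky [10] measure the deviation from the $\mu$-center by

$$\Psi(x,s,\mu)=\sum_{i=1}^n\psi\left(\sqrt{x_is_i/\mu}\right),$$

where the kernel $\psi$ is *self-regular*. Apart from a convexity condition that we do not need, this means that $\psi(1)=\psi'(1)=0$ and

$$\nu_1(t^{p-1}+t^{-q-1})\le\psi''(t)\le\nu_2(t^{p-1}+t^{-q-1}),\qquad t>0.\tag{1}$$

Here $\nu_1,\nu_2>0$, $p\ge1$ is the growth degree and $q\ge1$ is the barrier degree. Their large-update method returns to the neighborhood $\Psi\le\tau$ after each update of $\mu$. For both LO and SDO they prove the iteration bound

$$\mathcal O\left((n+\tau)^{\frac{q+1}{2q}}\log\frac n\varepsilon\right).\tag{2}$$

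They regard the neighborhood as large when $\tau$ is of order $n$, whatever the value of $q$. Thus raising $q$ seems to improve (2) at no cost in the size of the neighborhood.

Neighborhoods are usually compared by inclusion, as in the work on wide neighborhoods [1, 7], which remain in use in recent algorithms [6]. The set where $x_is_i\ge\gamma\mu$ for all $i$ is often said to cover most of the feasible region when $\gamma$ is small [18]. This is true for a fixed problem as $\gamma\to0$, but it says nothing about the dependence on $n$. Volumes of random spectrahedra are studied in [3]. We know of no earlier estimate of the share of the feasible set that a self-regular neighborhood contains.

The aim of this paper is to estimate that share. We fix the primal and dual objective values, let $n\mu$ be their difference, and use the volume on the resulting *level set* of strictly feasible pairs. Call a family of SDO problems *balanced* if the ratio of $m$ to $n(n+1)/2$ stays away from $0$ and $1$. For a fixed kernel and large $n$, the table gives the least order of $\tau$ with which a fixed share can be captured on some problem of each class.

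| Class | $h$ | Critical degree $q_h=1+2/h$ | $q=q_h$ | $q>q_h$ |
|---|---|---|---|---|
| LO | 1 | $3$ | $n\log n$ | $n^{(q-1)/2}$ |
| SDO | 2 | $2$ | $n\log n$ | $n^{q-1}$ |
| Balanced SDO | 3 | $5/3$ | $n\log n$ | $n^{3(q-1)/2}$ |

For $q\ge q_h$, a threshold $\tau=\mathcal O(n)$ captures an exponentially small share on *every* problem of the class. For $q<q_h$ it captures any prescribed share below one on *some* problems. For LO we characterize those problems and show that they include Gaussian ones.

The exponents $h$ are familiar from random matrix theory. The $k$-th smallest eigenvalue of a normalized square Wishart matrix has order $(k/n)^2$, and for a product of two independent ones it has order $(k/n)^3$; see [4, 11]. Those results depend on explicit densities or independent entries, which a general feasible set does not provide. Our main technical contribution is to prove one-sided estimates with the same exponents for arbitrary feasible sets.

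The paper is organized as follows. Section 2 develops the tools common to LO and SDO. Section 3 treats LO, Section 4 treats SDO, and Section 5 contains concluding remarks. Three longer proofs are placed in the appendix.

We write $e$ for the all-one vector and $I$ for the identity matrix. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The kernel is fixed, with $q>1$, and

$$\alpha=\frac{q-1}2,\qquad\beta=\frac{p+1}2,\qquad\tau_h=\sum_{k=1}^n\left(\frac nk\right)^{h\alpha}.$$

Thus $\tau_h$ has order $n$, $n\log n$ or $n^{h\alpha}$ according as $q$ is below, at or above $q_h$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line. These constants, and the meaning of "large $n$", may depend on $\psi$ and on the fixed parameters of a statement. They never depend on the problem or the level set.

## 2 Uniform Points in Level Sets

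This section has three parts. We first define level sets. We then attach to each of their two factors a matrix that measures how strongly its volume presses against the boundary of the cone. Finally we translate estimates for small eigenvalues into estimates for $\Psi$.

### 2.1 Definitions

We treat both problem classes in the form

$$\min\{\mathbf{Tr}(CX):\mathbf{Tr}(A_jX)=b_j,\ X\succeq0\},\qquad\max\Big\{b^Ty:\sum_{j=1}^my_jA_j+S=C,\ S\succeq0\Big\},$$

with linearly independent $A_j$. All matrices lie in the space $\mathcal S$ of diagonal matrices (LO) or symmetric matrices (SDO) of order $n$. Put $N_r=r$ for LO and $N_r=r(r+1)/2$ for SDO, so that $N:=N_n=\dim\mathcal S$.

**Definition 2.1** *A* section *is a nonempty bounded set $\mathcal K=\{X\in X^0+M:X\succ0\}$, where $M$ is a subspace of $\mathcal S$. The* level set *through a strictly feasible pair $(X^0,S^0)$ is $\mathcal P\times\mathcal D$, where $\mathcal P$ and $\mathcal D$ consist of the strictly feasible $X$ and $S$ with the same objective values as $X^0$ and $S^0$.*

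The duality gap $\mathbf{Tr}(XS)=n\mu$ is constant on a level set. Hence $\mathcal P$ and $\mathcal D$ are bounded, so they are sections. Moreover,

$$\dim\mathcal P\ge N-m-1,\qquad\dim\mathcal D\ge m-1.\tag{3}$$

After dividing $C$ by $\mu$ we may assume that $\mu=1$.

We write $\mathbb P$ for the normalized volume on the level set and $\mathbb E$ for the corresponding mean. Under $\mathbb P$, the matrices $X$ and $S$ are independent. Their means $\bar X$ and $\bar S$ are the centroids of $\mathcal P$ and $\mathcal D$.

Let $w_1,\dots,w_n$ be the eigenvalues of $XS$. The proximity of [10] is $\Psi=\sum_i\psi(\sqrt{w_i})$, and the share that we study is $\mathbb P(\Psi\le\tau)$. Integrating (1) twice shows that $\psi(t)$ has exact order $t^{p+1}$ at infinity and $t^{1-q}$ at zero. Therefore

$$\kappa\sum_i(w_i^\beta+w_i^{-\alpha})\le n+\Psi\le K\sum_i(w_i^\beta+w_i^{-\alpha}).\tag{4}$$

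### 2.2 The Pressure of a Section

For a section $\mathcal K$ of dimension $d$ and $B\in\mathcal S$, let $F(B)$ be the $d$-dimensional volume of $\{X\in X^0+M:X\succ B\}$. The first lemma is a variant of Minkowski's first inequality [12].

**Lemma 2.2** *There is a matrix $R\succeq0$ in $\mathcal S$, called a* pressure *of $\mathcal K$, such that*

$$F(B)\le\exp(-\mathbf{Tr}(RB))\,F(0)\qquad\text{for all }B\in\mathcal S.\tag{5}$$

*It satisfies $\mathbf{Tr}(RX)=d$ for all $X\in\mathcal K$.*

**Proof:** Since $\mathcal K$ is bounded, $M$ contains no nonzero positive semidefinite matrix, so $F$ is finite. It is positive near $0$, and it is log-concave by the Brunn–Minkowski inequality. Let $-R$ be a supergradient of $\log F$ at $0$. This gives (5).

For $B\succeq0$ we have $F(-B)\ge F(0)$, so $R\succeq0$. For $X\in\mathcal K$ and $t<1$, a homothety with center $X$ gives $F(tX)=(1-t)^dF(0)$. Comparing with (5) for small $t$ of both signs yields $\mathbf{Tr}(RX)=d$. □

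We must show that the pressure is not concentrated in a few directions. For this we need a volume ratio estimate of a standard type (cf. [13]). Let $\Delta=\{X\in\mathcal S:X\succeq0,\ \mathbf{Tr}X\le2n\}$.

**Lemma 2.3** *For every subspace $M'$ of $\mathcal S$ and every $X\in\mathcal S$,*

$$\operatorname{vol}\big(\Delta\cap(X+M')\big)\le\exp(6N)\operatorname{vol}\{H\in M':\|H\|\le\tfrac12\}.$$

**Proof:** See Appendix A.1. □

**Lemma 2.4** *Let a section have dimension $d$, centroid $\bar X$ and pressure $R$. Suppose that $0\le r<n$ and $d-N_r\ge\eta N$ with $\eta>0$. Then at least $r+1$ eigenvalues of $\bar XR$ are at least $\kappa N/n$, where $\kappa$ depends only on $\eta$.*

**Proof:** The map $X\mapsto\bar X^{-1/2}X\bar X^{-1/2}$ replaces $R$ by $\bar X^{1/2}R\bar X^{1/2}$, so we may assume that $\bar X=I$. Then $\mathbf{Tr}R=d\le N$. By Markov's inequality, $\mathcal K_0=\mathcal K\cap\Delta$ has volume at least $F(0)/2$.

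Let $U$ be spanned by eigenvectors for the $r$ largest eigenvalues of $R$, taken to be coordinate vectors for LO. Let $\Pi$ be the orthogonal projector onto $U^\perp$. The matrices $H\in M$ whose quadratic form vanishes on $U$ form a subspace $M'$ of dimension at least $\eta N$. Put

$$\theta=\tfrac12\exp(9/\eta),\qquad\mathcal B=\{H\in M':\|H\|\le\theta\}.$$

For $H\in\mathcal B$, $u\in U$ and $v\in U^\perp$,

$$(u+v)^TH(u+v)\ge-2\theta\|u\|\|v\|-\theta\|v\|^2\ge-\|u\|^2-2\theta^2\|v\|^2.$$

Hence every $X\in\mathcal K_0+\mathcal B$ satisfies $X\succ-I-2\theta^2\Pi$.

Now compare fibers parallel to $M'$. Whenever a fiber of $\mathcal K_0$ is nonempty, the corresponding fiber of $\mathcal K_0+\mathcal B$ contains a translate of $\mathcal B$. By Lemma 2.3 it is larger by a factor of at least $(2\theta)^{\eta N}\exp(-6N)=\exp(3N)$. Fubini's theorem and (5) give

$$\tfrac12\exp(3N)\le\exp\big(N+2\theta^2\,\mathbf{Tr}(R\Pi)\big).$$

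Thus $\mathbf{Tr}(R\Pi)\ge N/(2\theta^2)$, and the $(r+1)$-st largest eigenvalue of $R$ is at least $N/(2\theta^2n)$. □

From now on $\delta\in(0,\frac12)$ is fixed, and an SDO problem is *balanced* if $\delta N\le m\le(1-\delta)N$. Let $R_1$ and $R_2$ be pressures of $\mathcal P$ and $\mathcal D$. Our arguments are symmetric in the two sections, so by (3) we may assume that $\dim\mathcal P\ge N/2-1$.

**Proposition 2.5** *There is $\kappa_0\in(0,1]$ such that the following hold for large $n$.*

*(a) For every $S\in\mathcal D$, at least $n/8$ eigenvalues of $R_1S^{-1}$ are at least $\kappa_0N/n$.*

*(b) For a balanced SDO problem, at least $\delta n/8$ eigenvalues of $R_1R_2$ are at least $\kappa_0n^2$.*

**Proof:** We use the following consequence of the minimax principle. If $P$ has at most $i$ singular values below $\sigma$, and $Q$ has at most $j$ below $\sigma'$, then $PQ$ has at most $i+j$ below $\sigma\sigma'$.

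For (a), write
$$R_1^{1/2}S^{-1/2}=(R_1^{1/2}\bar X^{1/2})(\bar X^{-1/2}S^{-1/2}).$$
Lemma 2.4 applies with $r=\lfloor n/4\rfloor$ and $\eta=1/8$. So the first factor has at most $3n/4$ singular values below $\sqrt{\kappa N/n}$. Since $\mathbf{Tr}(\bar XS)=n$, the second has at most $n/8$ below $1/\sqrt8$. This proves (a).

For (b), put $\omega=m/N$ and $\gamma=\delta/8$. Then $\sqrt\omega+\sqrt{1-\omega}\ge\sqrt{1+2\delta}\ge1+4\gamma$. Let

$$r_1=\lfloor(\sqrt{1-\omega}-\gamma)n\rfloor,\qquad r_2=\lfloor(\sqrt\omega-\gamma)n\rfloor.$$

Because $N_r/N\le(r/n)^2+1/n$, it follows from (3) that Lemma 2.4 applies to $(\mathcal P,r_1)$ and $(\mathcal D,r_2)$ with $\eta=\gamma^2/2$. Write

$$R_1^{1/2}R_2^{1/2}=(R_1^{1/2}\bar X^{1/2})(\bar X^{-1/2}\bar S^{-1/2})(\bar S^{1/2}R_2^{1/2}).$$

The outer factors together have at most $2n-r_1-r_2-2\le(1-2\gamma)n$ singular values below $\sqrt{\kappa n}$. Since $\mathbf{Tr}(\bar X\bar S)=n$, the middle factor has at most $\gamma n$ below $\sqrt\gamma$. This proves (b). □

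Conditioning on $S$ and using (5) with $B=tS^{-1}$, we already obtain

$$\mathbb P(w_{\min}>t)\le\exp(-\kappa_0tN/8),\qquad t>0.$$

So the classical wide neighborhood has an exponentially small share on every problem. A self-regular neighborhood tolerates some small $w_i$, and so we must also count them.

### 2.3 From Small Eigenvalues to the Proximity

Let $\chi_1$ be the indicator function of $[1,\infty)$, and let $\chi_2(u)=\chi_3(u)=\log(1+u)$.

**Definition 2.6** *A family of level sets has an* edge of order $h\in\{1,2,3\}$ *if there is $K_1\ge1$ with the following property. For large $n$, every integer $1\le k\le n/K_1$ and $t=K_1(k/n)^h$, each of the events*

$$w_{\min}>t\qquad\text{and}\qquad\sum_i\chi_h(t/w_i)\le k$$

*has probability at most $4\exp(-N_k)$.*

**Lemma 2.7** *Suppose that a family has an edge of order $h$ and that $q\ge q_h$. Fix $L>0$ and $\epsilon\in(0,1)$. Then, for large $n$,*

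$$\mathbb P(\Psi\le Ln)\le\exp(-\kappa N),\qquad\mathbb P(\Psi\le\kappa\tau_h)\le\epsilon.$$

**Proof:** Given $k\le n/K_1$, put $k_j=2^jk$ and $t_j=K_1(k_j/n)^h$ for $0\le j\le J:=\lfloor\log_2(n/(K_1k))\rfloor$. Outside an event of probability $4\sum_j\exp(-N_{k_j})\le8\exp(-N_k)$, we have

$$\sum_{j=0}^Jt_j^{-1/h}\sum_i\chi_h(t_j/w_i)\ge(J+1)K_1^{-1/h}n.$$

In each of the three cases $u^{-1/h}\chi_h(u)\le6\min\{u^{1/2},u^{-1/6}\}$. The numbers $t_j/w$ form a geometric progression of ratio $2^h$, so

$$\sum_jt_j^{-1/h}\chi_h(t_j/w)\le Kw^{-1/h}\qquad\text{for all }w>0.$$

Consequently there is $\kappa_1>0$ with

$$\mathbb P\Big(\sum_iw_i^{-1/h}<\kappa_1n\log\frac n{K_1k}\Big)\le8\exp(-N_k).\tag{6}$$

Suppose that $\Psi\le Ln$. Since $\alpha\ge1/h$, (4) gives $\sum_iw_i^{-1/h}\le n+\sum_iw_i^{-\alpha}\le K_2n$. Choose $\eta>0$ with $\kappa_1\log(1/(K_1\eta))>K_2$ and apply (6) with $k=\lfloor\eta n\rfloor$. This proves the first inequality.

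For the second, fix $k$ with $8\exp(-k)\le\epsilon$. If $q=q_h$, use (6). If $q>q_h$, use the bound on $w_{\min}$ in Definition 2.6. In either case (4) gives $n+\Psi\ge\kappa\tau_h$ with probability at least $1-\epsilon$. Since $n=o(\tau_h)$, the claim follows. □

**Remark 2.8** *The first inequality also holds for the event that $\Psi(X,S,\mu')\le Ln$ for some $\mu'>0$. Indeed, (4) at $\mu'$ gives $n/\mu'\le Kn$ and $\sum_i(w_i/\mu')^{-\alpha}\le Kn$, so that $\sum_iw_i^{-\alpha}\le Kn$ again. By Fubini's theorem, a bound valid for every level set also holds for the set of all feasible pairs whose gap is at most a given number.*

The exponent $N$ in Lemma 2.7 has the right order.

**Proposition 2.9** *Fix $L>0$. If a level set contains the $\mu$-center, then $\mathbb P(\Psi\le Ln)\ge\exp(-KN)$.*

**Proof:** After a congruence the center is $(I,I)$, and then $\mathcal P,\mathcal D\subset\Delta$. Choose $\rho\in(0,\frac12]$ with $\psi(1\pm\rho)\le L$. By Lemma 2.3, each of the independent events $\|X-I\|\le\rho$ and $\|S-I\|\le\rho$ has probability at least $(2\rho)^N\exp(-6N)$. Together they imply that $|\sqrt{w_i}-1|\le\rho$ for all $i$. □

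## 3 The Volume of Self-Regular Neighborhoods for LO

In this section $w_i=x_is_i$. The first part deals with $q\ge3$ and the second with $q<3$.

Both parts use a classical fact [2]. If $\xi>0$ has a log-concave distribution and $\xi'$ is exponential with the same mean, then $\mathbb E\phi(\xi)\le\mathbb E\phi(\xi')$ for every convex $\phi$. The variables $x_i$ and $s_i$ are independent and log-concave. With $\bar w_i=\bar x_i\bar s_i$ we get

$$\mathbb E\,w_i^r\le\Gamma(1+r)^2\,\bar w_i^{\,r}\qquad(r\ge1\text{ or }-1<r<0).\tag{7}$$

### 3.1 Barrier Degree at Least Three

**Lemma 3.1** *The level sets of LO problems have an edge of order $1$.*

**Proof:** Condition on $s$. By Proposition 2.5(a) and (5), there is an index set $J_0$ with $|J_0|\ge n/8$ such that

$$\mathbb P(w_i>t\text{ for all }i\in J)\le\exp(-\kappa_0t|J|)\qquad\text{for all }J\subseteq J_0.$$

Let $Z$ be the number of $i\in J_0$ with $w_i\le t$. Expanding the product $2^{-Z}=\prod_{i\in J_0}\frac12(1+\mathbf 1[w_i>t])$ gives, for $t\le1$,

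$$\mathbb E\,2^{-Z}\le\Big(\frac{1+\exp(-\kappa_0t)}2\Big)^{n/8}\le\exp(-\kappa_0tn/32).$$

Take $K_1=64/\kappa_0$ and $t=K_1k/n$. Then $\mathbb P(Z\le k)\le2^k\exp(-2k)\le\exp(-k)$. Both events in Definition 2.6 imply $Z\le k$. □

**Theorem 3.2** *Let $q\ge3$, $L>0$ and $\epsilon\in(0,1)$. For large $n$ the following hold.*

*(i) Every level set of every LO problem satisfies $\mathbb P(\Psi\le Ln)\le\exp(-\kappa n)$ and $\mathbb P(\Psi\le\kappa\tau_1)\le\epsilon$.*

*(ii) For every $1\le m<n$, some problem with $m$ constraints has a level set through a $\mu$-center with $\mathbb P(\Psi\le K\tau_1)\ge1-\epsilon$.*

**Proof:** Part (i) follows from Lemmas 2.7 and 3.1.

For (ii), take $A=[I\ \ 0]$, $b=e$, $c=e$ and the level set through $(e,e)$. The first $m$ and the last $n-m$ entries of $w$ are each uniform on a simplex, and $\bar w=e$. Each $w_i$ either equals $1$ or has density at most $1$. Put $t_0=\epsilon/(2n)$. Then $\mathbb P(w_{\min}\le t_0)\le\epsilon/2$, and

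$$\mathbb E\sum_iw_i^{-\alpha}\mathbf 1[w_i>t_0]\le n\Big(1+\int_{t_0}^1t^{-\alpha}\,dt\Big)\le K\tau_1.$$

By (7), $\mathbb E\sum_iw_i^\beta\le Kn$. Markov's inequality and (4) finish the proof. □

### 3.2 Barrier Degree Below Three

Below the critical degree, the question is decided by a single point. Let $\bar\Psi$ denote the proximity of the centroid $(\bar x,\bar s)$.

**Theorem 3.3** *Let $1<q<3$ and $\epsilon\in(0,1)$. Every level set of every LO problem satisfies*

$$\mathbb E\Psi\le K(n+\bar\Psi),\qquad\mathbb P\big(n+\Psi<\kappa(n+\bar\Psi)\big)\le\epsilon.$$

*Hence some threshold $\tau=\mathcal O(n)$ captures a prescribed share in $(0,1)$ if and only if $\bar\Psi=\mathcal O(n)$.*

**Proof:** Since $\alpha<1$, the first inequality follows from (4) and (7).

Call $i$ bad if $w_i/\bar w_i\notin[\eta,1/\eta]$. By (7) with $r=1$ and $r=-\frac12$, this has probability at most $\eta+\pi\sqrt\eta$. Choose $\eta$ so that this number is at most $\epsilon/2$, and give index $i$ the weight $\bar w_i^\beta+\bar w_i^{-\alpha}$. By Markov's inequality, with probability at least $1-\epsilon$ the bad indices carry at most half of the total weight. In that case

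$$\sum_i(w_i^\beta+w_i^{-\alpha})\ge\tfrac12\eta^\beta\sum_i(\bar w_i^\beta+\bar w_i^{-\alpha}),$$

and (4) gives the second inequality. □

**Example 3.4** The condition on the centroid can fail. Let $n=2k$ and $c=e$, and let the constraints be $x_1=\dots=x_k$. On the level set through $(e,e)$ we have $\bar s=e$ and $\bar x_i=2/(k+1)$ for $i\le k$. So $\bar\Psi\ge\kappa n^{1+\alpha}$ for large $n$.

The condition does hold for typical problems in a Gaussian model of the kind introduced by Todd [16].

**Theorem 3.5** *Let $1<q<3$ and $\delta n\le m\le(1-\delta)n$. Let $A$ have independent standard Gaussian entries, let $b=Ae$ and $c=e$, and take the level set through the $1$-center $(e,e)$. Then $\mathbb E_A\mathbb E\Psi\le Kn$ for large $n$. Hence, for each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ over $A$,*

$$\mathbb P(\Psi\le Kn/\epsilon^2)\ge1-\epsilon.$$

**Proof:** See Appendix A.2. □

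## 4 The Volume of Self-Regular Neighborhoods for SDO

In SDO the directions in which $X$ is small vary with $X$, so the proof of Lemma 3.1 does not carry over. In the first part of this section we replace it by testing (5) with a random matrix of low rank. In the second part we derive the two critical degrees.

### 4.1 A Determinant Inequality

We use the Chevet–Gordon inequality [5, Proposition 10.1]. If $G$ is an $n\times k$ standard Gaussian matrix and $D$ is fixed, then

$$\mathbb E\|DG\|\le\|D\|_F+\sqrt k\,\|D\|.\tag{8}$$

**Lemma 4.1** *Let $X$ be uniform on a section with pressure $R$. Let $T\succeq0$ and let $k$ be a positive integer. If*

$$\log\det\Big(I+\frac{TR}{8k}\Big)\ge3k,$$

*then $\mathbb P\big(\log\det(I+TX^{-1})\le k\big)\le2\exp(-k^2)$.*

**Proof:** Let $G$ be as in (8) and independent of $X$. Put $B=T^{1/2}GG^TT^{1/2}/(16k)$. Conditioning on $G$ and using (5), we get

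$$\Pr(X\succ B)\le\mathbb E_G\exp(-\mathbf{Tr}(RB))=\det\Big(I+\frac{TR}{8k}\Big)^{-k/2}\le\exp(-\tfrac32k^2).\tag{9}$$

Next fix $X$ with $\log\det(I+Q)\le k$, where $Q=T^{1/2}X^{-1}T^{1/2}$. Then $X\succ B$ if and only if $\|Q^{1/2}G\|<4\sqrt k$. The density of $(I+Q)^{-1/2}G$ is at most $\det(I+Q)^{k/2}\le\exp(k^2/2)$ times that of $G$. With $D=Q^{1/2}(I+Q)^{-1/2}$ it follows that

$$\Pr(X\succ B\mid X)\ge\exp(-k^2/2)\Pr\big(\|DG\|<4\sqrt k\big).$$

We have $\|D\|\le1$. Since $u/(1+u)\le\log(1+u)$, we also have $\|D\|_F^2\le k$. By (8) and Markov's inequality, the last probability is at least $\frac12$. Therefore

$$\Pr(X\succ B)\ge\tfrac12\exp(-k^2/2)\,\mathbb P\big(\log\det(I+TX^{-1})\le k\big).$$

Comparison with (9) completes the proof. □

The hypothesis and the conclusion have the same form. We can therefore apply the lemma twice in succession, first to $S$ and then to $X$.

**Lemma 4.2** *The level sets of SDO problems have an edge of order $2$. Those of balanced SDO problems have an edge of order $3$.*

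**Proof:** Let $1\le k\le n$ and $t=K_1(k/n)^h$. Call $S\in\mathcal D$ good if

$$\log\det\Big(I+\frac{tR_1S^{-1}}{8k}\Big)\ge3k.\tag{10}$$

We shall use the inequality $n\log(1+uk/n)\ge k\log(1+u)$ for $u\ge0$, which follows from concavity.

Let $h=2$. By Proposition 2.5(a), the left side of (10) is at least

$$\frac n8\log\Big(1+\frac{\kappa_0K_1k}{16n}\Big)\ge\frac k8\log\Big(1+\frac{\kappa_0K_1}{16}\Big).$$

So every $S$ is good if $K_1$ is large enough.

Let $h=3$ and let the problem be balanced. By Proposition 2.5(b), for large enough $K_1$,

$$\log\det\Big(I+\frac{tR_1R_2}{192k^2}\Big)\ge\frac{\delta n}8\log\Big(1+\frac{\kappa_0K_1k}{192n}\Big)\ge9k.$$

Apply Lemma 4.1 to $\mathcal D$, with $T=tR_1/(8k)$ and with $3k$ in place of $k$. It shows that $S$ is good with probability at least $1-2\exp(-9k^2)$.

In either case, condition on a good $S$. Lemma 4.1 for $\mathcal P$, with $T=tS^{-1}$, gives

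$$\mathbb P\Big(\sum_i\log(1+t/w_i)\le k\ \Big|\ S\Big)\le2\exp(-k^2).$$

Also, (10) implies that $t\,\mathbf{Tr}(R_1S^{-1})\ge24k^2$. By (5), $\mathbb P(w_{\min}>t\mid S)\le\exp(-24k^2)$. Since $k^2\ge N_k$, the lemma follows. □

### 4.2 The Critical Degrees

One family of problems shows that both orders are attained. For $1\le r\le n/2$, consider

$$\min\{\mathbf{Tr}X:\ X\succeq0,\ \text{the first }r\text{ rows of }X\text{ equal those of }I\}.\tag{11}$$

It has $m=N-N_{n-r}$ constraints, and its $1$-center is $(I,I)$.

**Lemma 4.3** *Let $h=2$ and $r=1$, or let $h=3$ and $1\le r\le n/2$. Fix $q>1$ and $\epsilon\in(0,1)$. For large $n$, the level set of (11) through $(I,I)$ satisfies $\mathbb P(\Psi\le K\tau_h)\ge1-\epsilon$.*

**Proof:** See Appendix A.3. □

**Theorem 4.4** *Let $h=2$ for the class of all SDO problems, and $h=3$ for the class of balanced ones. Fix $L>0$ and $\epsilon\in(0,1)$. For large $n$ the following hold.*

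*(i) If $q\ge q_h$, then every level set of every problem in the class satisfies*

$$\mathbb P(\Psi\le Ln)\le\exp(-\kappa n^2),\qquad\mathbb P(\Psi\le\kappa\tau_h)\le\epsilon.$$

*(ii) For every fixed $q>1$, some problem in the class has a level set through a $\mu$-center with $\mathbb P(\Psi\le K\tau_h)\ge1-\epsilon$. If $q<q_h$, this threshold is $\mathcal O(n)$.*

**Proof:** Part (i) follows from Lemmas 2.7 and 4.2. Part (ii) follows from Lemma 4.3. For $h=3$ take $n-r=\lceil n/\sqrt2\rceil$, so that $m/N\to\frac12$. □

## 5 Concluding Remarks

Whether a neighborhood with $\tau=\mathcal O(n)$ can be large in volume is decided by the barrier degree, with critical values $3$, $2$ and $5/3$. Thus the volume separates LO from SDO, although the bound (2) is the same for both. For $2\le q<3$, the same kernel can capture most of a Gaussian LO level set and almost nothing of any SDO level set.

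The results also apply to the two extreme choices in [10]. The kernels with $\psi''(t)=t^{p-1}+t^{-q-1}$ and $q\ge3$ are all at least half of the one with $p=1$, $q=3$. So the exponential bounds hold uniformly for them, including for $q=\log n$. A kernel with $q=1$ satisfies the upper bound in (4) for every $\alpha>0$. So the $\mathcal O(n)$ thresholds of Theorems 3.5 and 4.4(ii) hold for the logarithmic barrier.

There is a trade-off between volume and the bound (2). Suppose that a fixed kernel and a threshold $\tau$ capture a fixed share of some level set in class $h$. Then

$$(n+\tau)^{\frac{q+1}{2q}}\ge\kappa\,n^{\frac{h+1}{h+2}}.$$

For $q\le q_h$ this is immediate. For $q>q_h$ it follows from $\tau\ge\kappa n^{h(q-1)/2}$, because $h(q^2-1)/(4q)$ increases with $q$. The exponents are $2/3$, $3/4$ and $4/5$, and our examples approach them as $q\uparrow q_h$. This is a statement about the bound (2), not a lower bound on the number of iterations.

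Two questions remain open. Below the critical degrees for SDO we have only examples, and we do not know whether balanced Gaussian problems behave in the same way for all $q<5/3$. We also do not know the critical degree when $m$ grows faster than $n$ and more slowly than $n^2$.

## 6 Appendix

### 6.1 Appendix A.1

**Proof of Lemma 2.3:** Take a maximal set of points $X_i\in\Delta$ with mutual spectral distances greater than $\frac14$. The balls of radius $\frac14$ about them cover $\Delta$. Each ball meets $X+M'$ in a subset of a translate of $\{H\in M':\|H\|\le\frac12\}$. So it suffices to show that there are at most $\exp(6N)$ points.

The sets $X_i+\{H:0\preceq H\preceq I/4\}$ are disjoint and lie in $\{Y\succeq0:\mathbf{Tr}Y\le3n\}$. Hence their number is at most $4^NV$, where

$$V=\frac{\operatorname{vol}\{Y\succeq0:\mathbf{Tr}Y\le3n\}}{\operatorname{vol}\{Y:0\preceq Y\preceq I\}}.$$

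For LO, $V=(3n)^n/n!\le9^n$.

For SDO, both volumes are the same multiple of the integral of $\prod_{i<j}|\lambda_i-\lambda_j|$ over the corresponding set of eigenvalues [9]. In the numerator the integrand is at most $\prod_i(1+\lambda_i)^{n-1}\le4^{n(n-1)}$. The mean of $\log|\lambda_1-\lambda_2|$ on $[0,1]^2$ is $-\frac32$. By Jensen's inequality, the integral in the denominator is at least $\exp(-\frac32\binom n2)$.

Since $16\exp(\frac32)<72$, we get $V\le72^N$ in both cases. Finally, $4\cdot72<\exp(6)$. □

### 6.2 Appendix A.2

**Proof of Theorem 3.5:** We follow the cavity method, including Talagrand's use of Sudakov's inequality to add one constraint [14].

By (4), (7), symmetry and the Cauchy–Schwarz inequality, it suffices to bound $\mathbb E_A\bar x_1^{\,r}$ and $\mathbb E_A\bar s_1^{\,r}$ for each fixed real $r$. Both $\mathcal P$ and $\mathcal D$ have the form $\{x>0:x-e\in M\}$. Here $M$ is a uniformly random subspace of $e^\perp$, of dimension $d$ with $\delta n\le d+1\le(1-\delta)n$. So we treat only $\bar x_1$.

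Since $\mathbb P(x>te)=(1-t)^d$ for $0\le t\le1$, we always have $1/n\le\bar x_1\le n$. Events of probability $\exp(-\kappa n)$ may therefore be ignored.

*Step 1: removing one coordinate.* The space $M+\Re e$ is distributed as the range of the map

$$z=(z_0,y)\in\Re\times\Re^d\ \longmapsto\ x_i=z_0+g_i^Ty,\qquad i=1,\dots,n,$$

with independent standard Gaussian vectors $g_i$. Give $z$ the density proportional to $\exp(-e^Tx)$ on the cone $x>0$. Then $e^Tx$ has the Gamma distribution with shape $d+1$, and $nx/e^Tx$ is independent of it and uniform on $\mathcal P$. Hence $x_1$ has mean $a:=(d+1)\bar x_1/n$.

Let $\nu$ be the analogous distribution defined by the rows $2,\dots,n$ alone. It is independent of $g_1$. Under $\nu$ the variable $\xi=z_0+g_1^Ty$ is log-concave. The law of $x_1$ is that of $\xi$ reweighted by $\exp(-\xi)\mathbf 1[\xi>0]$. We claim that

$$\frac1{12(1+u)}\le a\le2\,\mathbb E_\nu|\xi|,\qquad\text{where }u=-\log\nu(\xi>1).\tag{12}$$

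Reweighting by a decreasing function lowers the mean, so $a\le\mathbb E_\nu(\xi\mid\xi>0)$. If the median $\xi_0$ is nonnegative, the upper bound follows at once. Otherwise we use that $\mathbb E_\nu(\xi-t\mid\xi>t)$ is nonincreasing in $t$, by log-concavity. This gives $a\le2\mathbb E_\nu|\xi-\xi_0|\le2\mathbb E_\nu|\xi|$.

For the lower bound, the function $f(t)=\log\nu(\xi>0)-\log\nu(\xi>t)$ is convex, with $f(0)=0$ and $0<f(1)\le u$. For $0<t\le1$, the reweighted probability of $x_1\le t$ is therefore at most

$$3\,\frac{1-\exp(-f(t))}{1-\exp(-f(1))}\le\frac{3tf(1)}{1-\exp(-f(1))}\le3t(1+u).$$

Taking $t=1/(6(1+u))$ proves (12).

*Step 2: the geometry of $\nu$.* Let $W$ be the matrix with rows $(1,g_i^T)$, $i\ge2$. We claim that for a small constant $\eta>0$, outside an event of probability $\exp(-\kappa n)$,

$$\|W\|\le4\sqrt n,\qquad\|Wz\|_1\ge\eta n\|z\|\quad\text{for all }z.\tag{13}$$

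The first bound follows from (8) and Gaussian concentration. For a unit vector $z$, each $(Wz)_i$ has uniformly bounded density on $[-\frac12,\frac12]$. So the mean of $\exp(-|(Wz)_i|/\eta)$ is at most $K\eta$, with $K$ absolute, and

$$\Pr(\|Wz\|_1\le5\eta n)\le\exp(5n)(K\eta)^{n-1}.$$

The unit sphere has an $\eta$-net with at most $(3/\eta)^{(1-\delta)n}$ points. Moving to the net changes $\|Wz\|_1$ by at most $4\eta n$. A union bound gives (13) for small $\eta$.

Fix $W$ satisfying (13). Under $\nu$, $\|Wz\|_1$ has the Gamma distribution with shape $d+1$. Thus each moment of $\|z\|$ is bounded, and $\nu(\|z\|>2/\eta)\le\exp(-\kappa n)$. For $r\ge1$, (12) and Jensen's inequality now give

$$\mathbb E_{g_1}a^r\le K\,\mathbb E_\nu\|z\|^r\le K.$$

This settles the positive moments.

Vaaler's theorem [17] says that every central section of a unit cube has volume at least $1$. Hence $\{z:\|Wz-e\|_\infty\le\frac12\}$ has volume at least $(4\sqrt n)^{-d-1}$. So the density of $\nu$ is at most $\exp(2n)(4\sqrt n)^{d+1}$.

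For any $y'$, the set where $|z_0|\le2/\eta$ and $\|y-y'\|\le\rho$ has volume at most $(4/\eta)(5\rho/\sqrt d)^d$. For a small constant $\rho$ its $\nu$-measure is at most $\exp(-n)$. Consequently, except with probability $\exp(-\kappa_2n)$, two independent samples from $\nu$ have norms at most $2/\eta$ and $y$-parts at distance at least $\rho$.

*Step 3: the negative moments.* Let $\lambda_0\le\lambda\le\kappa_2n/4$, where $\lambda_0$ is a large constant. Draw $J=\lceil\exp\lambda\rceil$ independent samples $z^j$ from $\nu$. Except with probability $4\exp(-2\lambda)$, all pairs have the properties just stated.

For such samples, Sudakov's inequality [8] gives $\mathbb E_{g_1}\max_jg_1^Ty^j\ge\kappa\rho\sqrt\lambda$. This maximum is a $(2/\eta)$-Lipschitz function of $g_1$. By Gaussian concentration, and counting also the exceptional samples,

$$\Pr\Big(\max_j\,(z_0^j+g_1^Ty^j)\le1\Big)\le K\exp(-\kappa\lambda).$$

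On the other hand, given any $g_1$ with $u>2\lambda$, this event has probability at least $1-J\exp(-2\lambda)\ge\frac12$. Therefore $\Pr_{g_1}(u>2\lambda)\le K\exp(-\kappa\lambda)$ throughout the stated range of $\lambda$.

By (12), $1/\bar x_1\le\min\{n,12(1+u)\}$. So every negative moment of $\bar x_1$ is bounded as well. The last statement of the theorem follows from two applications of Markov's inequality. □

### 6.3 Appendix A.3

**Proof of Lemma 4.3:** We write $\xi\lesssim a$ if for every $\epsilon>0$ there is $K$ such that $\xi\le Ka$ with probability at least $1-\epsilon$ for large $n$.

We use two facts about Wishart matrices [9]. Let $G$ be a $j\times(j+1+k)$ matrix with independent centered Gaussian entries of variance $1/n$.

* If $k=0$, then $GG^T$ has density proportional to $\exp(-\frac n2\mathbf{Tr}(\cdot))$ on the positive definite cone. Translating by $tI$ shows that its least eigenvalue is exponential with mean $2/(nj)$.
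* If $k\ge1$, then $\mathbb E(GG^T)^{-1}=(n/k)I$.

Put $l=n-r$. Let $G_1,G_2,Z$ be independent matrices with such entries, of sizes $l\times(l+1)$, $r\times(r+1)$ and $r\times l$. Define

$$\tilde X=\begin{pmatrix}I&0\\0&G_1G_1^T\end{pmatrix},\qquad\tilde S=\begin{pmatrix}G_2G_2^T+ZZ^T&Z\\Z^T&I\end{pmatrix}.$$

These are feasible for (11) and its dual. Their densities depend only on their traces, so each is uniform given its objective value.

Multiply the lower block of $\tilde X$ by $\sigma_1=l/\|G_1\|_F^2$. Multiply the first $r$ rows and columns of $\tilde S$ by $\sqrt{\sigma_2}$, where $\sigma_2=r/(\|G_2\|_F^2+\|Z\|_F^2)$. Given the traces, these maps are affine bijections onto $\mathcal P$ and $\mathcal D$. So the resulting pair $(X,S)$ is uniform on the level set.

The matrix $XS$ is similar to $\operatorname{diag}(\sigma_2I,\sigma_1G_1G_1^T)\,\tilde S$, and $\sigma_1,\sigma_2\in[\frac12,3]$ with probability tending to one. Hence it suffices to treat the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\tilde X\tilde S$. By (8), $\lambda_n\le\|\tilde X\|\|\tilde S\|\lesssim1$, so $\sum_i\lambda_i^\beta\lesssim n$.

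Let $P_i=(G_iG_i^T)^{-1}$. The diagonal blocks of $\tilde S^{-1}$ are $P_2$ and $I+Z^TP_2Z$. Averaging over $Z$ gives

$$\mathbb E_Z\mathbf{Tr}(\tilde X\tilde S)^{-1}=\mathbf{Tr}P_1+\mathbf{Tr}P_2+\frac1n\mathbf{Tr}P_1\,\mathbf{Tr}P_2.\tag{14}$$

We now combine negative moments with interlacing, as in [15]. For $1\le k\le n/3$, append $k$ independent columns to both $G_1$ and $G_2$, and call the resulting matrices $\tilde X_k,\tilde S_k$. They differ from $\tilde X,\tilde S$ by matrices of rank at most $k$. By interlacing, applied twice, $\lambda_{3k}$ is at least the $k$-th smallest eigenvalue of $\tilde X_k\tilde S_k$. Identity (14) holds for these matrices too, so

$$\mathbb E\lambda_{3k}^{-1}\le\frac1k\,\mathbb E\,\mathbf{Tr}(\tilde X_k\tilde S_k)^{-1}=\frac{n^2}{k^2}+\frac{nrl}{k^3}\le2\Big(\frac nk\Big)^h.\tag{15}$$

Interlacing with one appended column also bounds $\mathbf{Tr}P_i$ by $\|P_i\|$ plus the trace of the new inverse. The two Wishart facts then give $\mathbf{Tr}P_1\lesssim n^2$ and $\mathbf{Tr}P_2\lesssim nr$. By (14),

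$$\sum_i\lambda_i^{-1}\lesssim n^2r\le n^h.\tag{16}$$

If $\alpha>1$, then (16) gives $\sum_i\lambda_i^{-\alpha}\lesssim n^{h\alpha}\le\tau_h$. If $\alpha\le1$, then (15), (16) and Jensen's inequality give

$$\sum_i\lambda_i^{-\alpha}\le2\lambda_1^{-\alpha}+3\sum_{1\le k\le n/3}\lambda_{3k}^{-\alpha}\lesssim\tau_h.$$

Since $\tau_h\ge n$, the lemma follows from (4). □
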